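# Tilted Dynamic Importance Weighting with Joint Convergence of the Classifier and the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Importance weighting* (IW) corrects distribution shift by estimating sample weights and training on the weighted loss. *Accelerated dynamic IW* (ADIW), due to Fang et al., interleaves the two tasks and is known to find an $\epsilon$-stationary classifier in $O(\epsilon^{-2})$ iterations. That guarantee has two limitations. Its step-size condition lets a weight move by only $O(1/n)$ on average during the entire run on $n$ samples, and it does not assert that the weights match the distributions. We remove both. We propose *tilted ADIW* (TADIW), which adds a multiple of each sample's loss to its weight and adjusts the weight step size according to the accumulated regret. TADIW attains $\epsilon$-stationarity together with weight-estimation gap $\delta$ in $O((\epsilon^{-2}+\delta^{-2})\log(2+\zeta/\delta))$ iterations. Here $\zeta$ is a bounded quantity that measures the disagreement among the weight-estimation problems. For $\delta=\epsilon$, the bound is $O(\epsilon^{-2}\log(1/\epsilon))$ in general and $O(\epsilon^{-2})$ when $\zeta=O(\epsilon)$. We also prove that unmodified ADIW with the best constant step sizes needs $\Theta(\epsilon^{-3})$ iterations for the same task.

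## I. Introduction

Under *distribution shift*, minimizing the training loss need not produce a good classifier for the test data. *Importance weighting* (IW) [2] addresses this through *weight estimation* (WE), which matches the training sample to a validation sample from the test distribution, and *weighted classification* (WC), which minimizes the reweighted loss. *Dynamic IW* [3] performs WE on representations computed by the current classifier. *Accelerated dynamic IW* (ADIW) of Fang et al. [1] replaces each WE solve by a few warm-started projected gradient steps.

The main theorem of [1] bounds the expected squared WC gradient by $O(1/\sqrt S)$ after $S$ iterations. To our knowledge it is the best available guarantee for ADIW, but it is limited in two ways.

**Limitations of the Assumptions.** The theorem requires the Euclidean projection to be nonexpansive in the $L_1$ norm, which fails for the constraint set of *kernel mean matching* (KMM) [4]. It also bounds each weight step by the square of the classifier step. The weights then remain almost at their initial values.

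**Limitations of the Conclusion.** The theorem concerns WC alone, and it would hold equally if WE were never run. Adding a WE guarantee is difficult because each task changes the objective of the other. As we show, the iterates can cycle forever.

We propose *tilted ADIW* (TADIW), which solves both tasks at nearly the cost of solving them separately. Our contributions are as follows.

- **Convergence.** Without either of the two assumptions, TADIW keeps the $O(1/\sqrt S)$ rate while meeting any fixed WE tolerance. Both errors can also be made $O(\sqrt{\log S/S})$ simultaneously (Theorem 1).
- **Separation.** For unmodified ADIW with constant step sizes, the best joint rate is $\Theta(S^{-1/3})$ (Theorem 2).
- **Algorithmic.** TADIW has a single loop and a mini-batch implementation with no additional forward or backward pass.
- **Statistical.** For KMM and the Wasserstein-1 distance on loss values, the logarithmic factor is bounded for tolerances down to the sampling error (Proposition 3).

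Section II reviews the setting and ADIW. Section III presents TADIW and the convergence results, and Section IV treats particular divergences. Related work, assumptions, and proofs are in the appendices.

## II. Background

This section fixes the notation and recalls the result that we improve.

### A. Problem Setting

We have $n$ i.i.d. training samples from $p_{\rm tr}(x,y)$ and $n_{\rm v}$ i.i.d. validation samples from $p_{\rm te}(x,y)$. For classifier parameters $\theta\in\mathbb R^d$, let $\ell(\theta)\in[0,M]^n$ be the vector of training losses. Weights lie in a compact convex set $Q\subseteq[0,B]^n$ that contains the all-ones vector $\mathbf 1$. On $\mathbb R^n$ we use
$$\langle a,b\rangle=\frac1n\sum_{i=1}^n a_ib_i,\qquad \|a\|_n=\langle a,a\rangle^{1/2}.$$
Thus $Q$ has diameter at most $B$. Gradients in $w$ refer to this inner product, which rescales the WE step size and leaves the projection $\Pi_Q$ unchanged. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the usual $L_2$ and $L_1$ norms.

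The WC objective is $R(\theta,w)=\langle w,\ell(\theta)\rangle$. The WE objective $J(w;\theta)$ is an empirical divergence between the weighted training sample and the validation sample, in the representation given by $\theta$. We denote stochastic gradients of $R$ in $\theta$ by $g$, and stochastic subgradients of $J$ in $w$ by $h$.

### B. Accelerated Dynamic Importance Weighting

The recursion analyzed in [1] starts from $w_1=\mathbf 1$ and sets
$$\theta_{s+1}=\theta_s-\alpha g_s,\qquad w_{s,t+1}=\Pi_Q(w_{s,t}-\eta h_{s,t})\quad(0\le t<T),\tag{1}$$
with $w_{s,0}=w_s$ and $w_{s+1}=w_{s,T}$. Here $g_s$ is drawn at $(\theta_s,w_s)$ and $h_{s,t}$ at $(\theta_s,w_{s,t})$. Stationarity of a uniformly chosen iterate is measured by
$$\mathcal G=\frac1S\sum_{s=1}^S\mathbb E\|\nabla_\theta R(\theta_s,w_s)\|^2.$$
For $\alpha=c/\sqrt S$, the theorem of [1] states that
$$\mathcal G\le\frac1{\sqrt S}\Big(\frac{2BM}{c}+2cL\sigma^2+\frac{4cMT\sigma^2}{n}\Big).\tag{2}$$
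It assumes $L$-smoothness, gradient variance at most $\sigma^2$, and two further conditions:

- (W1) $\|\Pi_Q(u)-\Pi_Q(v)\|_1\le\|u-v\|_1$ for all $u,v$.
- (W2) $\|\eta h_{s,t}\|_1\le\|\alpha g_s\|^2$ for all $s,t$.

Condition (W1) fails for the KMM set $\{w\in[0,B]^n:|\langle w,\mathbf 1\rangle-1|\le\xi\}$ when $n\ge3$ and $B>1+\xi$. Take $v=(1+\xi)\mathbf 1$ and $u=v+te_1$, where $e_1$ is the first coordinate vector and $t>0$ is small. Then $\Pi_Q(u)-v=t(e_1-\mathbf 1/n)$, whose $L_1$ norm is $2t(1-1/n)>t$.

When both conditions hold, the mean distance traveled by a weight satisfies
$$P:=\frac1n\sum_{s=1}^S\mathbb E\|w_{s+1}-w_s\|_1\le\frac{T\alpha^2S(\sigma^2+\mathcal G)}{n}.\tag{3}$$
This is $O(T/n)$ however long training lasts. Suppressing a constant fraction of mislabeled samples, in contrast, requires $P=\Omega(1)$.

## III. Tilted Accelerated Dynamic Importance Weighting

We now introduce a criterion that covers both tasks, followed by the algorithm, its implementation, and its analysis.

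### A. A Joint Convergence Criterion

Define the *WE gap*
$$\mathcal E=\sup_{u\in Q}\frac1S\sum_{s=1}^S\mathbb E\big[J(w_s;\theta_s)-J(u;\theta_s)\big].$$
We seek $\mathcal G\le\epsilon$ and $\mathcal E\le\delta$ for the same random iterate. The second requirement says that, up to $\delta$, the learned weights match the distributions as well as any fixed weight vector does. This includes the true importance weights whenever they are feasible. The criterion is analogous to stability of mixtures in performative prediction [7].

We measure the *inconsistency* of the WE problems by
$$\zeta=\inf_{u\in Q}\sup_\theta\Big[J(u;\theta)-\min_{v\in Q}J(v;\theta)\Big].$$
By the two definitions, the output $(\theta,w)$ also satisfies
$$\mathbb E\Big[J(w;\theta)-\min_{v\in Q}J(v;\theta)\Big]\le\mathcal E+\zeta.$$

### B. The TADIW Algorithm

TADIW updates the weights by dual averaging [5] with two changes. It adds a loss-proportional *tilt*, of the form found in $\chi^2$-penalized robust optimization [6]. It also controls the WE step size through the linearized regret
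$$\rho_s=\max_{u\in Q}\sum_{r<s}\langle h_r,w_r-u\rangle.$$

> **Algorithm 1: Tilted ADIW.**
>
> **Require:** $\theta_1$, step sizes $\alpha,\eta$, tilt $\gamma$, horizon $S$. Set $Y_1=0$ and $\eta_1=\eta$.
>
> For $s=1,\dots,S$:
>
> 1. Set $w_s=\Pi_Q\big(\mathbf 1-\eta_sY_s+\gamma\ell(\theta_s)\big)$.
> 2. Draw $g_s$ and $h_s$ at $(\theta_s,w_s)$.
> 3. Update $\theta_{s+1}=\theta_s-\alpha g_s$ and $Y_{s+1}=Y_s+h_s$.
> 4. Compute $\rho_{s+1}=\sum_{r\le s}\langle h_r,w_r\rangle-\min_{u\in Q}\langle Y_{s+1},u\rangle$.
> 5. If $\eta_s\rho_{s+1}<-36B^2$, set $\eta_{s+1}=\eta_s/2$. If $\eta_s\rho_{s+1}>-7B^2$ and $\eta_s<\eta$, set $\eta_{s+1}=2\eta_s$. Otherwise set $\eta_{s+1}=\eta_s$.
>
> **Return** $(\theta_s,w_s)$ for a uniformly random $s\in\{1,\dots,S\}$.

In ADIW, every weight update can undo progress made by the classifier. The tilt yields a potential that WC steps decrease and WE steps leave unchanged to first order. This potential is within a constant of $\eta_s\rho_s$, so a persistently large classifier gradient drives the regret far below zero. WE is then ahead of every fixed weight vector and can afford to slow down, which is the purpose of step 5.

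### C. Efficient Implementation

Partition the training set into $m$ fixed mini-batches of equal size. Let $Q=Q_1\times\dots\times Q_m$ and $J=\frac1m\sum_jJ_j$, where $Q_j$ and $J_j$ are the constraint set and WE objective of batch $j$. In each iteration, draw $j$ uniformly.

The projection separates across batches. Hence the weights of batch $j$ depend only on its entries of $Y_s$ and on its losses, which the forward pass already supplies. Take $g_s$ to be the weighted gradient on this batch and $h_s$ a stochastic subgradient of $J_j$. The full vector $w_s$ is determined before $j$ is drawn, although only one block is evaluated, so both estimates are unbiased. Our proof does not require them to be independent of each other.

The minimum in step 4 also separates, and only its $j$th term changes. For KMM constraints, that term is computed by sorting one batch.

### D. Convergence Analysis

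Appendix B lists the assumptions. Assumptions 1 and 2 are the smoothness and variance conditions of [1]. Assumption 3 asks that $J$ be convex in $w$, with stochastic subgradients bounded by $\tau$. Assumption 4 introduces a Lipschitz constant $K$ for $\ell$, and it follows from Assumption 1 whenever $Q$ has an interior point. No continuity of $J$ in $\theta$ is needed. The main result is proved in Appendix C.

**Theorem 1 (Joint convergence of TADIW).** *Suppose Assumptions 1–4 hold. Let*
$$0<\delta\le B\tau,\qquad N\ge\log_2(2+\zeta/\delta),\qquad S\ge 9NB^2\tau^2/\delta^2.$$
*Put $\Lambda=4L+9BK^2/(2M)$, and run Algorithm 1 with*
$$\gamma=\frac{B}{2M},\qquad\eta=\frac{3NB^2}{\delta S},\qquad\alpha=\min\Big\{\frac1\Lambda,\sqrt{\frac{2NBM}{\Lambda\sigma^2S}}\Big\}.$$
*Then*
$$\mathcal G\le368\,\sigma\sqrt{\frac{NBM\Lambda}{S}}+\frac{520\,NBM\Lambda}{S}\qquad\text{and}\qquad\mathcal E\le\delta.\tag{4}$$
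*In particular, $\mathcal G\le\epsilon$ and $\mathcal E\le\delta$ hold after*
$$O\Big(N\Big[\frac{BM\Lambda\sigma^2}{\epsilon^2}+\frac{BM\Lambda}{\epsilon}+\frac{B^2\tau^2}{\delta^2}\Big]\Big)$$
*iterations.*

Assumption 3 gives $\zeta\le B\tau$, so $N$ can be chosen without knowing $\zeta$. The theorem has three useful special cases.

- For fixed $\delta$, it gives the $O(1/\sqrt S)$ rate of (2) together with a WE guarantee.
- For $S\ge30$, take $N=\log_2(2+\sqrt S)$ and $\delta=3B\tau\sqrt{N/S}$. Both errors are then $O(\sqrt{\log S/S})$.
- If moreover $\zeta\le B\tau/\sqrt S$, one may take $N=2$, and both errors are $O(1/\sqrt S)$.

The exponents in $\epsilon^{-2}$ and $\delta^{-2}$ are those of the standard lower bounds for nonconvex [8] and convex [9] stochastic optimization taken separately.

The next result, proved in Appendix D, shows that no choice of constant step sizes gives ADIW this performance.

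**Theorem 2 (Joint complexity of ADIW).** *Consider recursion (1) with constants $\alpha,\eta>0$ and $T\ge1$.*

*(a) Under Assumptions 1–3, if $\alpha\le1/L$, then*
$$\mathcal G\le\frac{2BM}{\alpha S}+L\alpha\sigma^2+\frac{2M\tau\eta T}{\alpha},\qquad\mathcal E\le\frac{B^2}{2\eta TS}+\frac{\eta T\tau^2}{2}.$$
*Hence, for $\epsilon,\delta\le1$, suitable step sizes give $\mathcal G\le\epsilon$ and $\mathcal E\le\delta$ in $O(\delta^{-1}\epsilon^{-2}+\delta^{-2})$ iterations.*

*(b) Let $0<\zeta_0\le1$, $0<\delta<1/4$, and $0<\epsilon<\zeta_0^{1/4}/25$. Suppose $(\alpha,\eta,T,S)$ gives $\mathcal G\le\epsilon$ and $\mathcal E\le\delta$, from every initial $\theta_1$, on every instance that has $\zeta\le\zeta_0$ and satisfies Assumptions 1–4 with $(B,M,L,\sigma,\tau,K)=(2,4,2,2,3,1)$. Then*
$$S\ge\frac{\sqrt{\zeta_0}}{800\pi\,\delta\,\epsilon^2}.$$

The hard instances have four training samples and one parameter, and they use KMM on loss values with a linear kernel. They satisfy (W1). With $\eta$ fixed and $\alpha=c/\sqrt S$, the construction gives an instance with $\mathcal G\ge1/25$ for every large $S$. Thus (2) becomes false if (W2) is simply dropped. Table I summarizes the comparison.

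**Table I. Iterations needed for $\mathcal G\le\epsilon$ and, where guaranteed, $\mathcal E\le\epsilon$.**

| Method | Uses (W1), (W2) | WE guarantee | General $\zeta$ | $\zeta\le\epsilon$ |
|---|---|---|---|---|
| ADIW [1] | Yes | No | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| ADIW (Theorem 2) | No | Yes | $\Theta(\epsilon^{-3})$ | $\Omega(\epsilon^{-5/2})$ |
| TADIW (Theorem 1) | No | Yes | $O(\epsilon^{-2}\log(1/\epsilon))$ | $O(\epsilon^{-2})$ |

## IV. Instantiations of Classic IW Methods

We verify Assumption 3 for two divergences and then bound their inconsistency.

### A. Maximum Mean Discrepancy

Let $z_i$ and $z_j^{\rm v}$ be any $\theta$-dependent representations, and let $\Phi$ be a kernel feature map with $\|\Phi(z)\|_{\mathcal H}\le1$. The KMM objective is
$$J_{\rm KM}(w;\theta)=\Big\|\frac1n\sum_iw_i\Phi(z_i)-\frac1{n_{\rm v}}\sum_j\Phi(z_j^{\rm v})\Big\|_{\mathcal H}^2.$$
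It is convex in $w$, and each coordinate of its gradient has magnitude at most $2(B+1)$. Hence $\tau=2(B+1)$. In the implementation of Section III-C, one may take $\tau=2(B+1)\sqrt m$, also when the validation data are subsampled.

### B. Wasserstein-1 Distance

For the loss-value representation $z_i=\ell_i(\theta)$, with validation losses also in $[0,M]$, put
$$H_{w,\theta}(t)=\frac1n\sum_iw_i\mathbb 1\{z_i>t\}-\frac1{n_{\rm v}}\sum_j\mathbb 1\{z_j^{\rm v}>t\}.$$
The objective $J_{\rm WA}(w;\theta)=\int_0^M|H_{w,\theta}(t)|\,dt$ equals the Wasserstein-1 distance when the weights average to one. It is convex in $w$, with $\tau=M$.

### C. Inconsistency and Sampling Error

At the population level, the true weights match every representation at once. For the full-sample objectives above, $\zeta$ is therefore controlled by sampling error. The proof is in Appendix E.

**Proposition 3.** *Use the loss-value representation and $Q=[0,B]^n$. Suppose $p_{\rm te}\le Bp_{\rm tr}$. Suppose also that the superlevel sets of the loss, over all $\theta$ and all thresholds, form a pointwise measurable class of VC dimension at most $d_{\rm VC}$, where $d_{\rm VC}\ge1$. Put $\Delta=d_{\rm VC}(B^2/n+1/n_{\rm v})$. For a universal constant $C$:*

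- *$\mathbb E\zeta\le C(1+M/b_0)^2\Delta$ for $J_{\rm KM}$ with the kernel $\exp(-(z-z')^2/(2b_0^2))$;*
- *$\mathbb E\zeta\le CM\sqrt\Delta$ for $J_{\rm WA}$.*

*The expectations are over the two samples.*

## V. Conclusions

We replaced a stationarity guarantee for nearly frozen weights by a joint guarantee for the classifier and the weights. With constant step sizes, ADIW pays a factor $1/\delta$ for reaching WE tolerance $\delta$. TADIW reduces this factor to $\log(2+\zeta/\delta)$.

We do not know whether the remaining logarithm is necessary, or whether Theorem 2(b) extends to varying step sizes. Like the proof in [1], our analysis treats weight vectors rather than parametric weight models, and it does not bound the test risk. The empirical effect of the tilt remains to be evaluated.

## Appendix A. Discussion of Related Approaches

**Decision-dependent Distributions.** Dynamic IW resembles performative prediction, since the training distribution responds to the model. For nonconvex losses, Li and Wai [10] obtain an $O(1/\sqrt S)$ rate up to a bias that depends on the sensitivity of this response. Farina and Perdomo [7] obtain stable mixtures without a sensitivity condition, but they need a no-regret learner for the model, which nonconvex SGD does not provide. Computing a single stable point is PPAD-hard in general [11]. In our setting the response is chosen by the algorithm and judged against fixed weights. This allows a stationarity bound with no bias term.

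**Learned Sample and Task Weights.** Das et al. [12] analyze bilevel data mixing with strongly convex losses. In multi-objective learning, weights are updated online to reduce the norm of the weighted gradient [13], and FAMO [14] uses loss differences for this purpose. Our tilt can be read as an accumulated loss difference. Those multi-objective methods do not have to minimize a separate, model-dependent objective $J$.

**Online Learning.** Smoothed regret potentials are standard for dual averaging [5], and linearized regularized-leader methods are known to allow large negative regret [15]. The proof of Theorem 2(a) combines the descent argument of [1] with the regret bound of [16]. What we add is the coupling of classifier descent to WE regret through the tilt, the step-size rule with its Lyapunov function, and the lower bound for ADIW.

## Appendix B. Assumptions of Theorems 1 and 2

The bounds $\ell(\theta)\in[0,M]^n$ and $\mathbf 1\in Q\subseteq[0,B]^n$ hold throughout, and all maps are measurable. The data are fixed. Moments of $g$ and $h$ are conditional on the history that determines the query point $(\theta,w)$.

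**Assumption 1 (Smoothness).** For each $w\in Q$, the gradient $\nabla_\theta R(\cdot,w)$ is $L$-Lipschitz.

**Assumption 2 (Classifier gradients).** $\mathbb Eg=\nabla_\theta R(\theta,w)$ and $\mathbb E\|g-\nabla_\theta R(\theta,w)\|^2\le\sigma^2$.

**Assumption 3 (Weight estimation).** For each $\theta$, the function $J(\cdot;\theta)$ is convex on $Q$. The mean of $h$ is a subgradient at $w$, and $\|h\|_n\le\tau$ almost surely.

Assumption 3 takes the place of (W1) and (W2). It restricts the WE objective rather than the iterates. Convexity is also assumed in the derivation of ADIW in [1].

**Assumption 4 (Lipschitz losses).** $\|\ell(\theta)-\ell(\theta')\|_n\le K\|\theta-\theta'\|$.

Since $R(\cdot,w)$ is $L$-smooth with values in $[0,BM]$, its gradient has norm at most $\sqrt{2LBM}$. If $Q$ contains a ball of radius $r$, applying this bound at antipodal points of the ball gives $K\le\sqrt{2LBM}/r$. If each individual loss is $L_0$-smooth, one may take $L=BL_0$ and $K^2=2L_0M$. Then $\Lambda=13BL_0$, independently of $n$.

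## Appendix C. Proof of Theorem 1

Write $\nabla_s=\nabla_\theta R(\theta_s,w_s)$ and $d_s=\ell(\theta_{s+1})-\ell(\theta_s)$. The hypotheses give $N\ge1$, $S\ge9N$, and
$$\eta^2\tau^2S\le NB^2,\qquad\eta\tau\le B,\qquad\gamma\Lambda\alpha^2\sigma^2S\le NB^2.\tag{5}$$

*a) Smoothing the regret.* For $\lambda>0$, define
$$F_s(\lambda)=\max_{u\in Q}\Big\{\lambda\sum_{r<s}\langle h_r,w_r-u\rangle+\gamma\langle u,\ell(\theta_s)\rangle-\frac12\|u-\mathbf 1\|_n^2\Big\}.$$
Both $\gamma\langle u,\ell(\theta_s)\rangle$ and $\frac12\|u-\mathbf 1\|_n^2$ lie in $[0,B^2/2]$. Therefore
$$|F_s(\lambda)-\lambda\rho_s|\le B^2/2.\tag{6}$$
Let $\Psi(y)=\max_{u\in Q}\{\langle u,y\rangle-\frac12\|u-\mathbf 1\|_n^2\}$. Its gradient $\nabla\Psi(y)=\Pi_Q(\mathbf 1+y)$ is 1-Lipschitz, and
$$F_s(\lambda)=\lambda\sum_{r<s}\langle h_r,w_r\rangle+\Psi\big(\gamma\ell(\theta_s)-\lambda Y_s\big).$$
Since $w_s=\nabla\Psi(\gamma\ell(\theta_s)-\eta_sY_s)$ and $\eta_s\le\eta$, smoothness of $\Psi$ yields
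$$\begin{aligned}
F_{s+1}(\eta_s)-F_s(\eta_s)&\le\eta_s\langle h_s,w_s\rangle+\langle w_s,\gamma d_s-\eta_sh_s\rangle+\tfrac12\|\gamma d_s-\eta_sh_s\|_n^2\\
&\le\gamma\langle w_s,d_s\rangle+\gamma^2\|d_s\|_n^2+\eta^2\tau^2.
\end{aligned}\tag{7}$$

*b) Invariants of the step-size rule.* Write $\eta_s=2^{-k_s}\eta$, where $k_s$ is a nonnegative integer, and put $x_s=\eta_s\rho_s/B^2$. We claim that
$$x_s\ge-36,\qquad\text{and}\qquad x_s\le-7\ \text{ whenever }k_s\ge1.\tag{8}$$
This holds at $s=1$, where $x_1=k_1=0$. Suppose it holds at $s$, and let $x=\eta_s\rho_{s+1}/B^2$. Since $|\rho_{s+1}-\rho_s|\le B\tau$, (5) gives $|x-x_s|\le1$. There are three cases.

- If the step size is halved, then $x\in[-37,-36)$ and $x_{s+1}=x/2\in[-18.5,-18)$.
- If it is doubled, then $k_s\ge1$, so $x\in(-7,-6]$ and $x_{s+1}=2x\in(-14,-12]$.
- If it is unchanged, then $x_{s+1}=x$ and neither test in step 5 succeeded.

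In each case (8) holds at $s+1$.

*c) Constructing a Lyapunov function.* Define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(t)=\min\{4,\max\{1,t+18\}\}.$$
This function is convex and increasing, with a 1-Lipschitz derivative. Its slope is $1$ on $(-\infty,-17]$ and $4$ on $[-14,\infty)$. Set
$$f_s=F_s(\eta_s)/B^2,\qquad V_s=\varphi(f_s)-20k_s.$$
We show that step 5 never increases this quantity, that is,
$$V_{s+1}\le\varphi\big(F_{s+1}(\eta_s)/B^2\big)-20k_s.\tag{9}$$
If the step size is unchanged, (9) is an equality. After a halving, (6) bounds the left side minus the right side by
$$\varphi(x/2+1/2)-\varphi(x-1/2)-20=(1-x/2)-20<0,$$
because both arguments are below $-17$ and $x\ge-37$. After a doubling, the corresponding bound is
$$\varphi(2x+1/2)-\varphi(x-1/2)+20=4(x+1)+20\le0,$$
because both arguments exceed $-14$ and $x\le-6$. This proves (9).

*d) Bounding the decrease.* For real $f,a$ and $b\ge0$, the properties of $\varphi$ give
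$$\varphi(f+a+b)\le\varphi(f)+\varphi'(f)a+a^2/2+4b.$$
Apply this with
$$f=f_s,\qquad a=\frac{\gamma\langle w_s,d_s\rangle}{B^2},\qquad b=\frac{\gamma^2\|d_s\|_n^2+\eta^2\tau^2}{B^2}.$$
Since $\|w_s\|_n\le B$, we have $a^2\le\gamma^2\|d_s\|_n^2/B^2$. By (7) and (9),
$$B^2(V_{s+1}-V_s)\le\gamma\varphi'(f_s)\langle w_s,d_s\rangle+\tfrac92\gamma^2\|d_s\|_n^2+4\eta^2\tau^2.$$
Assumptions 1 and 4 imply
$$\langle w_s,d_s\rangle\le-\alpha\nabla_s^\top g_s+\tfrac12L\alpha^2\|g_s\|^2,\qquad\|d_s\|_n\le K\alpha\|g_s\|.$$
Using $0<\varphi'\le4$ and $\Lambda=4L+9\gamma K^2$, we obtain
$$B^2(V_{s+1}-V_s)\le-\gamma\alpha\varphi'(f_s)\nabla_s^\top g_s+\tfrac12\gamma\Lambda\alpha^2\|g_s\|^2+4\eta^2\tau^2.$$
Let $\mathbb E_s$ condition on the history before $g_s$ and $h_s$ are drawn. That history determines $\nabla_s$ and $\varphi'(f_s)\ge1$. Assumption 2 and $\alpha\Lambda\le1$ therefore give
$$B^2\,\mathbb E_s[V_{s+1}-V_s]\le-\tfrac12\gamma\alpha\|\nabla_s\|^2+\tfrac12\gamma\Lambda\alpha^2\sigma^2+4\eta^2\tau^2.$$
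By (6), $V_1\le\varphi(1/2)=2$. Summing over $s$ and using (5) yields
$$\mathbb EV_{S+1}+\frac{\alpha S}{4BM}\,\mathcal G\le2+\frac92N.\tag{10}$$
From now on, omit the index $S+1$ from $V,x,k,\rho$.

*e) Bounding the WE gap.* Convexity gives $\varphi(t)\ge4t$, so $V\ge4x-2-20k$ by (6). If $k\ge1$, then (8) gives $4(2^k-1)x\le-28k\le-20k$. The outer inequality also holds for $k=0$. Hence
$$V\ge4\cdot2^kx-2=\frac{4\eta\rho}{B^2}-2.$$
Combining this with (10),
$$\frac{\mathbb E\rho}{S}\le\frac{B^2(4+4.5N)}{4\eta S}\le\frac{8.5}{12}\,\delta\le\delta.$$
For each fixed $u\in Q$, Assumption 3 gives
$$\sum_{s=1}^S\mathbb E[J(w_s;\theta_s)-J(u;\theta_s)]\le\mathbb E\sum_{s=1}^S\langle h_s,w_s-u\rangle\le\mathbb E\rho.$$
Thus $\mathcal E\le\delta$.

*f) Bounding the classifier gradient.* Fix $u\in Q$ and let
$$Z_u=\sum_{s=1}^S\langle h_s-\mathbb E_sh_s,w_s-u\rangle.$$
The summands are martingale differences with variance at most $B^2\tau^2$, so $\mathbb E|Z_u|\le B\tau\sqrt S$. The subgradient inequality gives
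$$-\rho\le|Z_u|+\sum_{s=1}^S[J(u;\theta_s)-J(w_s;\theta_s)]\le|Z_u|+S\sup_\theta\Big[J(u;\theta)-\min_{v\in Q}J(v;\theta)\Big].$$
The last expression is nonnegative, so it also bounds $\rho^-=\max\{-\rho,0\}$. Taking expectations and then the infimum over $u$, we get $\mathbb E\rho^-\le B\tau\sqrt S+S\zeta$.

By (8), $2^k\le1+\eta\rho^-/(7B^2)$. Jensen's inequality and (5) now give
$$\mathbb Ek\le\log_2\Big(1+\frac{\sqrt N+3N\zeta/\delta}{7}\Big)\le\log_2\big(N(2+\zeta/\delta)\big)\le2N.$$
Finally, (6) and (8) imply $V\ge\varphi(-36.5)-20k=-83-20k$. Substituting into (10),
$$\frac{\alpha S}{4BM}\,\mathcal G\le85+44.5N\le130N.$$
Since $1/\alpha\le\Lambda+\sigma\sqrt{\Lambda S/(2NBM)}$ and $520/\sqrt2<368$, this proves (4). ∎

## Appendix D. Proof of Theorem 2

*a) Upper bound on the classifier gradient.* Smoothness and the bound on the losses give
$$R(\theta_{s+1},w_{s+1})\le R(\theta_s,w_s)-\alpha\nabla_s^\top g_s+\tfrac12L\alpha^2\|g_s\|^2+\frac Mn\|w_{s+1}-w_s\|_1.$$
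Taking expectations and summing, with $P$ as defined in (3),
$$(1-L\alpha/2)\,\mathcal G\le\frac{M(B+P)}{\alpha S}+\frac{L\alpha\sigma^2}{2}.\tag{11}$$
Projection is nonexpansive in $\|\cdot\|_n$, so each inner step has length at most $\eta\tau$. Since $\|a\|_1/n\le\|a\|_n$, we have $P\le\eta\tau TS$. Together with $\alpha\le1/L$, this proves the first bound in part (a).

Under (W1) and (W2), one can insert (3) into (11) instead. This recovers (2) under the restriction $\alpha\le n/(2MT+nL)$ used in the proof in [1].

*b) Upper bound on the WE gap.* For $u\in Q$,
$$\|w_{s,t+1}-u\|_n^2\le\|w_{s,t}-u\|_n^2-2\eta\langle h_{s,t},w_{s,t}-u\rangle+\eta^2\tau^2.$$
Because of the warm start, this telescopes over both indices. By convexity,
$$\sum_{s,t}\mathbb E[J(w_{s,t};\theta_s)-J(u;\theta_s)]\le\frac{B^2}{2\eta}+\frac{\eta\tau^2TS}{2}.$$
The function $J(\cdot;\theta_s)$ is $\tau$-Lipschitz, so $J(w_s;\theta_s)-J(w_{s,t};\theta_s)\le t\eta\tau^2$. Adding these differences and dividing by $TS$ proves the second bound.

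For the iteration count, take $\eta T=B^2/(\delta S)$ and $S\ge B^2\tau^2/\delta^2$. Then $\mathcal E\le\delta$ and
$$\mathcal G\le\frac{2BM(1+B\tau/\delta)}{\alpha S}+L\alpha\sigma^2.$$
The choice $\alpha=\min\{1/L,\epsilon/(2L\sigma^2)\}$ completes part (a).

*c) A family of hard instances.* Let $n=4$, $d=1$, and $Q=[0,2]^4$. For $\lambda,r\in[0,1]$, put
$$J(w;\theta)=\frac\lambda2\big(\langle w,\ell(\theta)-2\cdot\mathbf 1\rangle-r\big)^2.$$
This is the KMM objective for the kernel $\frac\lambda2(z-2)(z'-2)$ and one validation sample with loss $2+r$. We use exact WE gradients.

Each instance below has $\|\ell(\theta)-2\cdot\mathbf 1\|_n\le1$, and the first two derivatives of $\ell$ also have norm at most $1$. A unit vector for $\|\cdot\|_n$ has entries in $[-2,2]$. Hence $M=4$, $L=2$, $\tau=3$, and $K=1$ are valid constants. We use the orthonormal vectors
$$a=(1,1,-1,-1),\qquad b=\tfrac14\mathbf 1+\tfrac{\sqrt{15}}4(1,-1,1,-1).$$

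*d) Small WE steps leave a gap.* Take $\ell\equiv2\cdot\mathbf 1+a$, $g=0$, $r=1$, and $\lambda=\min\{1,1/(4\eta TS)\}$. The vector $\mathbf 1+a\in Q$ has $J=0$, so $\zeta=0$.

The iterates have the form $\mathbf 1+pa$ with $p\in[0,1]$, and each inner step multiplies $1-p$ by $1-\lambda\eta$. Thus $1-p\ge1-\lambda\eta TS\ge3/4$ throughout, and $\mathcal E\ge\lambda/4$. Since $\mathcal E\le\delta<1/4$, we must have
$$\eta TS\ge\frac1{16\delta}.\tag{12}$$

*e) Large WC steps prevent stationarity.* Take $\lambda=0$, $\theta_1=0$, and $\ell_i(\theta)=2+A\sin(\omega\theta)$ for all $i$. Then $\zeta=0$ and $w_s=\mathbf 1$.

If $\alpha>2\pi$, use exact gradients, $\omega=1$, and $A=2\pi\lfloor\alpha/(2\pi)\rfloor/\alpha\in(1/2,1]$. The iterates stay in $2\pi\mathbb Z$, so $\mathcal G=A^2>1/4>\epsilon$. This case is therefore excluded.

If $\alpha\le2\pi$, take $A=\alpha/(2\pi)$ and $\omega=A^{-1/2}$. Let $g=(X/A)\nabla_\theta R$, where $X$ is an independent Bernoulli variable with mean $A$. This estimate is unbiased, with variance at most $(2A\omega)^2/A=4$. From a point of $(2\pi/\omega)\mathbb Z$, the step has length $0$ or $\alpha\omega=2\pi/\omega$. The iterates stay on this lattice, so $\mathcal G=A^2\omega^2=\alpha/(2\pi)$. Hence
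$$\alpha\le2\pi\epsilon.\tag{13}$$

*f) Large WE steps sustain a rotation.* Define
$$\nu=\min\{1,\eta T\},\quad\lambda=\frac{\nu}{\eta T},\quad\mu=1-(1-\nu/T)^T,\quad\beta=\frac{\min\{\sqrt{\zeta_0}\,\nu,\ \alpha\}}{10}.$$
Then $\nu/2\le1-e^{-\nu}\le\mu\le1$ and $\cos\beta\ge0.99$. Set
$$r=\Big(\frac2\mu-1\Big)\frac{\sin\beta}{4},\qquad\omega=\sqrt{\frac{8\beta}{\alpha\cos\beta}}.$$
These satisfy $0\le r\le\beta/\nu\le\sqrt{\zeta_0}/10$ and $\omega\le1$.

Let $e(\psi)=a\cos\psi+b\sin\psi$. Take $\ell(\theta)=2\cdot\mathbf 1+e(\omega\theta)$, exact gradients, and $\theta_1=-\beta/\omega$. The vector $\mathbf 1-b/4\in Q$ is orthogonal to $a$ and $b$, so $\zeta\le\lambda r^2/2\le\zeta_0$.

Write $\psi_s=\omega\theta_s$. We claim that
$$w_s=\mathbf 1-\tfrac14b+\tfrac14e(\psi_s+\pi/2+\beta).\tag{14}$$
This holds at $s=1$ because $e(\pi/2)=b$. Suppose it holds at $s$. The coordinates of $w_s$ along $e(\psi_s)$ and $e'(\psi_s)$ are then
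$$p=-\tfrac14\sin\beta,\qquad q=\tfrac14\cos\beta.$$
The classifier gradient is $\omega q$, so $\psi_{s+1}=\psi_s-\alpha\omega^2q=\psi_s-2\beta$.

An unprojected WE step changes only $p$, replacing it by $p+(\nu/T)(r-p)$. Over $T$ steps, $p$ increases monotonically to $p+\mu(r-p)=\frac14\sin\beta$. Meanwhile the component of the weights in the span of $a,b$ has norm at most $1/4$. Hence $\|w_{s,t}-\mathbf 1\|_n\le1/2$, so $w_{s,t}\in Q$ and the projection is inactive. The final component is
$$\tfrac14e(\psi_s+\pi/2-\beta)=\tfrac14e(\psi_{s+1}+\pi/2+\beta),$$
which proves (14) at $s+1$.

The squared gradient is thus the same at every iteration, and
$$\mathcal G=\omega^2q^2=\frac{\beta\cos\beta}{2\alpha}\ge\frac1{25}\min\Big\{\frac{\sqrt{\zeta_0}\,\nu}{\alpha},1\Big\}.\tag{15}$$

*g) Combining the instances.* Since $\epsilon<\zeta_0^{1/4}/25\le1/25$, (15) and (13) imply
$$\nu\le\frac{25\epsilon\alpha}{\sqrt{\zeta_0}}\le\frac{50\pi\epsilon^2}{\sqrt{\zeta_0}}<1.$$
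Therefore $\eta T=\nu$, and (12) gives $S\ge\sqrt{\zeta_0}/(800\pi\delta\epsilon^2)$. ∎

## Appendix E. Proof of Proposition 3

We use the following consequence of [17, Theorems 2.6.4 and 2.14.1]. Let $v$ be a fixed function with values in $[0,B]$, and let $A$ range over a pointwise measurable class of VC dimension at most $d_{\rm VC}$. For i.i.d. $X_1,\dots,X_n$ and a universal constant $C_0$,
$$\mathbb E\sup_A\Big|\frac1n\sum_i(v\mathbb 1_A)(X_i)-\mathbb E(v\mathbb 1_A)(X_1)\Big|^2\le\frac{C_0B^2d_{\rm VC}}{n}.$$

Take $u_i=p_{\rm te}(x_i,y_i)/p_{\rm tr}(x_i,y_i)$, so that $u\in Q$. For each fixed $(\theta,t)$, the two averages in $H_{u,\theta}(t)$ have the same mean. Applying the inequality to each average shows that $Z=\sup_{\theta,t}|H_{u,\theta}(t)|$ satisfies $\mathbb EZ^2\le2C_0\Delta$.

Both objectives are nonnegative, so $\zeta\le\sup_\theta J(u;\theta)$. For $J_{\rm WA}$, this is at most $MZ$.

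For the Gaussian kernel, every $f$ in the unit ball of $\mathcal H$ satisfies $|f|\le1$ and $|f'|\le1/b_0$. For $z\in[0,M]$,
$$f(z)=f(0)\mathbb 1\{z>-1\}+\int_0^Mf'(t)\mathbb 1\{z>t\}\,dt.$$
The weighted training mean of $f$ and its validation mean therefore differ by at most $(1+M/b_0)Z$. Taking the supremum over $f$ gives $J_{\rm KM}(u;\theta)\le(1+M/b_0)^2Z^2$. Taking expectations proves both claims. ∎
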